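# A computational phase transition along the natural gradient flow of sparse Boltzmann machines

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Does the natural gradient stay among tractable models when both ends of its trajectory are tractable? We study its continuous-time flow for a fully observed Boltzmann machine of maximum degree $D$, started from zero parameters. The data have magnetizations at most $b/\sqrt D$ and edge covariances at most $\epsilon/D$. For small $\epsilon$ and large fixed $D$, there is a threshold at $b=2$. If $b<2$, the whole trajectory is at high temperature, on every graph, and can be computed in randomized polynomial time. If $b>2$, approximating it to constant accuracy at intermediate times is NP-hard, even when the data consist of independent groups of at most four spins. For independent spins on regular graphs of large degree, the same threshold marks the point where the Bethe approximation to the natural gradient becomes singular. For weakly correlated data, fitting the biases first removes the transition.

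---

The last chapter of Saade's thesis [1] proposes to train Boltzmann machines with the natural gradient, using the Hessian of the Bethe free energy in place of the inverse Fisher matrix. Like any implementation of the natural gradient, this requires inference in every model met during training. We show that these intermediate models can be intractable although the initial and final ones are nearly product measures.

## 1 INTRODUCTION

A Boltzmann machine on a graph $G=([n],E)$ is the distribution

$$\mathbb P_\theta(\sigma)=\frac1{Z(\theta)}\exp\Big(\sum_i h_i\sigma_i+\sum_{(ij)\in E}J_{ij}\sigma_i\sigma_j\Big),\qquad \sigma\in\{\pm1\}^n,$$

with parameters $\theta=(h,J)$. Its moments $\mu(\theta)$ are the magnetizations $m_i=\mathbb E\sigma_i$ and the correlations $\mathbb E\sigma_i\sigma_j$ for $(ij)\in E$. We write $C_{ij}=\mathrm{Cov}(\sigma_i,\sigma_j)$. The map $\theta\mapsto\mu(\theta)$ is a diffeomorphism onto the interior of the polytope of realizable moments, and its Jacobian is the Fisher matrix $F(\theta)$ [2].

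Let $\hat\mu$ be the moments of the data, with magnetizations $\hat m_i$ and covariances $\hat C_{ij}$. In the limit of vanishing learning rate, the natural gradient rule [3] is

$$\dot\theta=F(\theta)^{-1}\big(\hat\mu-\mu(\theta)\big).\tag{1}$$

Since $\dot\mu=F\dot\theta$, the moments travel along a straight line [4]:

$$\mu(\theta(t))=(1-s)\,\mu(\theta(0))+s\,\hat\mu,\qquad s=1-e^{-t}.$$

When $\theta(0)=0$, this reads

$$m_i=s\,\hat m_i,\qquad C_{ij}=s\,\hat C_{ij}+s(1-s)\,\hat m_i\hat m_j\quad\text{for }(ij)\in E.\tag{2}$$

The last term vanishes at both ends of the trajectory. It is the covariance created by one coin, shared by all the spins, which chooses between the initial model and the data. The machine has no such coin, and must produce this covariance with its couplings. We determine when doing so forces it out of the high temperature phase.

### 1.1 *Significance and prior work*

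Bresler, Gamarnik and Shah [5] and Montanari [6] showed that computing parameters from moments is intractable in the worst case, by reduction from approximate counting. This leaves open what happens when the data come from an easy model. Our hard moments lie on a segment between two easy models, and hardness holds at an accuracy independent of $n$. Risteski and Vuong [7] study a computational transition for the different task of learning to sample.

Phase transitions during training are known when the data have several modes to be learned [8]. Latent variables are also known to produce signatures of criticality [9]. Here the data have neither feature, and the latent variable comes from the learning rule. Moments that are not local minima of any Bethe free energy were studied in [10, 11]. We find that the natural gradient can run into the boundary of this set between two product measures.

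The proofs borrow three ideas. Using a system with two phases as a Boolean variable is the method of Sly [12] and Sly and Sun [13]. In our setting the reduction cannot choose the couplings, so the flow itself must tune the gadgets to coexistence. To prove that it does, we use the infrared bound as Biskup and Chayes do [14]. Finally, the link between the Bethe Hessian and the non-backtracking operator is due to Watanabe and Fukumizu [15].

### 1.2 *Assumptions and definitions*

All spins are observed, and $\hat\mu$ is always the moment vector of some probability distribution. The flow starts at $\theta(0)=0$ unless stated otherwise. In computational statements the input is $G$ and a rational $\hat\mu$, and all other quantities are fixed. We write $\partial i$ for the neighbors of $i$, and

$$\|J\|=\max_i\sum_{j\in\partial i}|J_{ij}|.$$

The inequality $\|J\|<1$ is Dobrushin's high temperature condition.

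*Weak data.* The class $\mathcal T(D,b,\epsilon)$ consists of the pairs $(G,\hat\mu)$ such that $G$ has maximum degree at most $D$, and

$$|\hat m_i|\le b/\sqrt D\ \text{ for all } i,\qquad |\hat C_{ij}|\le\epsilon/D\ \text{ for all }(ij)\in E.$$

*Hardness.* We call the flow *hard at time $t$* on a class of instances if there is a constant $\delta>0$ with both of the following properties.

- It is NP-hard to compute $\theta(t)$ within $\delta$ in every coordinate.
- Unless NP = RP, no polynomial time algorithm samples from $\mathbb P_{\theta(t)}$ within total variation distance $\delta$.

*A lattice constant.* For $d\ge3$, let $\phi(k)=d^{-1}\sum_{l=1}^d\cos k_l$ and

$$I_d=\int_{[-\pi,\pi]^d}\frac{\phi(k)^2}{1-\phi(k)}\,\frac{dk}{(2\pi)^d}.$$

This is the expected number of returns to the origin of the simple random walk on $\mathbb Z^d$. It is classical that $2d\,I_d\to1$ as $d\to\infty$, and that $I_5\approx0.156$ [16].

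## 2 MAIN RESULTS

### 2.1 *The tractable phase*

**Theorem 2.1.** *For all $b>0$ and $\kappa\in(0,1)$, there exist $\epsilon_0>0$ and $D_0$ such that the following holds for $\epsilon\le\epsilon_0$ and $D\ge D_0$. On every instance of $\mathcal T(D,b,\epsilon)$, and at every time with $b^2s(1-s)\le\kappa$,*

$$\|J(t)\|\le\frac{1+\sqrt\kappa}2<1.$$

*At such times the Glauber dynamics of $\mathbb P_{\theta(t)}$ mixes in $O(n\log n)$ steps, and $\theta(t)$ can be computed within $\delta$ in randomized time polynomial in $n$ and $1/\delta$.*

The graph may have arbitrarily many short loops.

### 2.2 *Phase coexistence and hardness*

For stronger biases, learning independent spins already drives the machine onto a line of first order transitions.

**Theorem 2.2.** *Let $d\ge3$, $m\in(0,1)$ and $t>0$ satisfy*

$$s(1-s)\,m^2>I_d.\tag{3}$$

*On the torus $(\mathbb Z/L\mathbb Z)^d$ with $L$ even, take $\hat m_i=m$ and $\hat C_{ij}=0$. The model $\nu_L=\mathbb P_{\theta(t)}$ has a uniform field $h_L$ and a uniform coupling $J_L$, both bounded in $L$. Every limit point $(h,J,\nu)$ of $(h_L,J_L,\nu_L)$ as $L\to\infty$ satisfies*

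$$h=0,\qquad J>0,\qquad \nu=(1-p)\,\nu^++p\,\nu^-,\qquad 0<p<1/2.$$

*Here $\nu^\pm$ are the plus and minus states of the Ising model on $\mathbb Z^d$ with coupling $J$, and their magnetizations $\pm m_*$ are nonzero.*

Arbitrarily weak correlations in the data can then make the phases of different tori interact.

**Theorem 2.3.** *Assume (3) with $m$ rational, and let $\epsilon'>0$. The flow is hard at time $t$ on the instances such that*

- *$G$ has maximum degree at most $2d+1$;*
- *$\hat m_i\in\{0,m\}$ for all $i$, and $|\hat C_{ij}|\le\epsilon'$ on all edges;*
- *$\hat\mu$ is the moment vector of a Boltzmann machine on $G$ whose nonzero couplings form disjoint paths on four vertices.*

For example, this applies at degree 11 with $m=0.8$ and $t=\log2$. At large degree, theorems 2.1 and 2.3 meet.

**Corollary 2.4.** *(i) If $b<2$, then for small enough $\epsilon$ and large enough $D$, the conclusions of theorem 2.1 hold on $\mathcal T(D,b,\epsilon)$ at all times.*

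*(ii) If $b^2s(1-s)>1$, then for large enough $D$ and every $\epsilon>0$, the flow is hard at time $t$ on $\mathcal T(D,b,\epsilon)$. Such times exist exactly when $b>2$.*

*Proof.* For (i), take $\kappa=b^2/4$. For (ii), take $d=\lfloor(D-1)/2\rfloor$. Then $DI_d\to1$, so (3) holds for large $D$ and a rational $m$ slightly below $b/\sqrt D$. Apply theorem 2.3 with $\epsilon'=\epsilon/D$. ∎

For $b>2$ and small $\epsilon$, the flow thus passes through an easy, a hard and a second easy phase. As $D\to\infty$, the hard phase is the interval $|2s-1|<\sqrt{1-4/b^2}$.

### 2.3 *Learning the biases first*

A common recommendation is to initialize the fields so that they reproduce the means of the data [17]. For weakly correlated data this removes the obstruction, at any degree.

**Theorem 2.5.** *Let $v=\min_i(1-\hat m_i^2)$ and $\gamma=\max_i\sum_{j\in\partial i}|\hat C_{ij}|$, and assume $\gamma<v^4/16$. If the flow starts from $h_i=\operatorname{atanh}\hat m_i$ and $J=0$, then $\|J(t)\|\le2\gamma/v^2<1/8$ for all $t$.*

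Letting $t\to\infty$ shows that, for small $\epsilon$ and large $D$, every element of $\mathcal T(D,b,\epsilon)$ is the moment vector of a high temperature machine. This holds on both sides of $b=2$.

### 2.4 *Relation to the Bethe Hessian and the non-backtracking operator*

Let $\mathcal H(\mu)$ be the Hessian of the Bethe free energy with respect to all the moments. Let $\mu^\star$ be the local minimum of this free energy at $\theta$, followed continuously from $\mu^\star=0$. The proposal of [1] is to replace $F^{-1}$ by $\mathcal H(\mu^\star)$. Evaluating the gradient in the same approximation gives

$$\dot\theta=\mathcal H(\mu^\star)\,(\hat\mu-\mu^\star).\tag{4}$$

For edge weights $w$, the non-backtracking operator acts on directed edges by

$$B(w)_{i\to j,\,k\to l}=w_{kl}\,\mathbf 1(l=i)\,\mathbf 1(k\ne j).$$

We write $B$ when all weights equal 1, and $\rho$ for the spectral radius.

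**Proposition 2.6.** *On an arbitrary graph, assume $\hat C=0$ and $|\hat m_i|<1$. Put*

$$w_{ij}(s)=\frac{s(1-s)\,|\hat m_i\hat m_j|}{\sqrt{(1-s^2\hat m_i^2)(1-s^2\hat m_j^2)}}.$$

*Along (4), $\mathcal H(\mu^\star)$ stays positive definite at all times if and only if $\rho(B(w(s)))<1$ for all $s\in[0,1]$. In that case $\mu^\star\to\hat\mu$. When $|\hat m_i|=m$ for all $i$, the condition is*

$$\rho(B)\,\big(1-\sqrt{1-m^2}\big)<2.$$

On a $D$-regular graph with $m=b/\sqrt D$, we have $\rho(B(w(s)))\to b^2s(1-s)$ as $D\to\infty$. The Bethe rule therefore becomes singular at the threshold of corollary 2.4. Past this threshold, no efficient substitute can follow the exact flow on all of $\mathcal T(D,b,\epsilon)$, unless NP = RP.

## 3 PROOFS

### 3.1 *High temperature estimates*

Let $\ell_i=h_i+\sum_{j\in\partial i}J_{ij}\sigma_j$ be the local field. Conditioning on all spins except $\sigma_i$ gives

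$$m_i=\mathbb E\tanh\ell_i,\qquad C_{ik}=\mathrm{Cov}(\tanh\ell_i,\sigma_k)\quad\text{for all }k\ne i.\tag{5}$$

Write $\partial_jf=\frac12\big(f|_{\sigma_j=1}-f|_{\sigma_j=-1}\big)$. We use three standard consequences of $\|J\|\le\alpha<1$, valid for arbitrary fields. The Glauber dynamics mixes in $O(n\log n/(1-\alpha))$ steps, and every function $f$ satisfies

$$\mathrm{Var}f\le\frac1{1-\alpha}\sum_j\mathbb E(\partial_jf)^2,\tag{6}$$

$$\sum_k|\mathrm{Cov}(f,\sigma_k)|\le\frac1{1-\alpha}\sum_j\max|\partial_jf|.\tag{7}$$

The mixing bound and (6) follow from path coupling [18, chapters 13–15]. Inequality (7) is Föllmer's covariance estimate [19, section 8.2].

### 3.2 *Proof of theorem 2.1*

Set

$$\lambda=\sqrt\kappa,\qquad\alpha=\frac{1+\lambda}2,\qquad\eta=\frac{(1-\lambda)^2}8,\qquad\zeta=\epsilon+D^{-1/2}.$$

Implied constants depend only on $b$ and $\kappa$, and we take $\zeta$ small enough in terms of them. By flipping spins, we may assume $\hat m_i\ge0$.

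*A continuity argument.* For $r\in[0,1]$, keep the magnetizations in (2) and multiply the edge covariances by $r$. These are the moments of a mixture of $\mathbb P_{\theta(t)}$ with the product of its marginals. They therefore define a Boltzmann machine, which depends continuously on $r$. For this machine put

$$g_i=\sqrt{rDs(1-s)}\;\hat m_i\in[0,\lambda],\qquad K_{ij}=DJ_{ij},\qquad T_{ik}=DC_{ik}\ \ (i\ne k),$$

with $T_{ii}=0$, and $K_{ij}=0$ on non-edges. On edges, $T_{ik}=g_ig_k+O(\zeta)$. Consider the condition

$$|K_{ij}|\le g_i+\eta\qquad\text{for all }i\text{ and all }j\in\partial i.\tag{8}$$

It holds strictly at $r=0$, where $K=0$. We show that whenever it holds, it holds strictly. It then holds at $r=1$, which gives $\|J\|\le\lambda+\eta\le\alpha$.

*Linearization.* Assume (8), so that $\|J\|\le\alpha$ and $|J_{ij}|\le1/D$. Let $X=\ell_i-\mathbb E\ell_i$. By (6), $\mathbb EX^2=O(1/D)$. Since $\partial_j(X^2)=2J_{ij}(X-J_{ij}\sigma_j)$, a second use of (6) gives $\mathbb EX^4=O(D^{-2})$.

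By (5), $|\tanh\mathbb E\ell_i|\le|m_i|+\mathbb E|X|=O(D^{-1/2})$. Hence $\mathbb E|\ell_i|^3=O(D^{-3/2})$. Insert $\tanh\ell_i=\ell_i+O(|\ell_i|^3)$ in (5), and use $C_{kk}=1-O(1/D)$. For all $i\ne k$ we obtain

$$T_{ik}=K_{ik}+\frac1D\sum_{j\in\partial i}K_{ij}T_{jk}+O(\zeta).\tag{9}$$

*Size of the covariances.* Fix $k$, and let $i\neq k$ maximize $|T_{ik}|$. If $(ik)$ is an edge, then $|T_{ik}|\le\lambda g_k+O(\zeta)$. Otherwise (9) gives $|T_{ik}|\le\alpha|T_{ik}|+O(\zeta)$. In both cases,

$$|T_{jk}|\le\lambda g_k+O(\zeta)\le1\qquad\text{for all }j.\tag{10}$$

*Negative couplings.* On an edge, (8), (9) and (10) give

$$K_{ik}\ge g_ig_k-(g_i+\eta)\lambda g_k-O(\zeta)\ge-\lambda\eta-O(\zeta)>-\eta.\tag{11}$$

*Negative covariances.* Let $\tau=\max_{i,k}(-T_{ik})\ge0$. If the maximum is attained on an edge or on the diagonal, then $\tau=O(\zeta)$. Otherwise (9), (10) and (11) give $\tau\le\alpha\tau+\eta+O(\zeta)$. In both cases,

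$$\tau\le\frac{2\eta}{1-\alpha}=\frac{1-\lambda}2.$$

*Positive couplings.* A product $K_{ij}T_{jk}$ is negative only if one of its factors is. By (10) and (11), it is at least $-\lambda\eta-(g_i+\eta)\tau-O(\zeta)$. On an edge, (9) now gives

$$K_{ik}\le\lambda g_i+\lambda\eta+(g_i+\eta)\tau+O(\zeta)\le\alpha(g_i+\eta)+O(\zeta)<g_i+\eta.$$

Together with (11), this is the strict form of (8).

*Computing the parameters.* By (5), $|h_i|\le\alpha+|\operatorname{atanh}m_i|\le2$. So $\theta(t)$ minimizes the convex function $\log Z(\theta)-s\langle\theta,\hat\mu\rangle$ over the convex set $\{\|J\|\le\alpha,\ \max_i|h_i|\le2\}$. On this set, the gradient can be estimated by Glauber dynamics.

It remains to bound the Hessian $F$ from below. Let $f=\sum u_i\sigma_i+\sum u_{ij}\sigma_i\sigma_j$. The conditional probabilities of one or two spins, given all the others, are bounded below. For a constant $c_0>0$ this gives

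$$\mathrm{Var}f\ge c_0u_{ij}^2,\qquad \mathrm{Var}f\ge c_0\min_\sigma\Big(u_i+\sum_ju_{ij}\sigma_j\Big)^2.$$

Hence $u^\intercal Fu=\mathrm{Var}f\ge c_0\|u\|_\infty^2/(D+1)^2$, and the norms of $F$ and $F^{-1}$ are polynomial in $n$. Projected gradient descent with sampled gradients, as in [20], therefore reaches accuracy $\delta$ in polynomial time. ∎

### 3.3 *Proof of theorem 2.2*

Put $a=sm$ and $q=sm^2$, so that $q-a^2=s(1-s)m^2$. The parameters are uniform because they are unique and the torus is vertex- and edge-transitive.

*Compactness.* Since the entropy is at most $L^d\log2$,

$$L^{-d}\log Z\le\log2+h_La+dJ_Lq.$$

Bound $Z$ from below by the weight of the all-plus, all-minus or checkerboard configuration. This gives

$$h_L(a'-a)+dJ_L(q'-q)\le\log2\qquad\text{for }(a',q')=(1,1),\ (-1,1),\ (0,-1).$$

The point $(a,q)$ is interior to this triangle, so $(h_L,J_L)$ is bounded.

The product measure with magnetization $a$ has strictly larger entropy than $\nu_L$. The Gibbs variational principle then forces $J_L(q-a^2)>0$, so $J_L>0$.

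A limit point $\nu$ is a translation invariant Gibbs state for $(h,J)$, with magnetization $a$ and edge correlation $q$. It is not a product measure, so $J>0$.

*The limit is not ergodic.* The infrared bound [21] holds on even tori in any uniform field. It states that for every nonzero momentum $k$,

$$\sum_xe^{ik\cdot x}\,\mathbb E_{\nu_L}\sigma_0\sigma_x\le\frac1{2dJ_L(1-\phi(k))}.$$

Away from $k=0$, the spectral measure of the spins under $\nu$ thus has density at most $1/(2dJ(1-\phi))$ with respect to $dk/(2\pi)^d$.

Suppose that $\nu$ is ergodic. Then the spectral measure of the centered spins has no atom at $0$. The average $\bar\sigma$ of the $2d$ neighbors of the origin therefore satisfies $\mathrm{Var}\,\bar\sigma\le I_d/(2dJ)$. Since $\tanh$ is 1-Lipschitz,

$$q-a^2=\mathrm{Cov}(\sigma_0,\bar\sigma)=\mathrm{Cov}\big(\tanh(h+2dJ\bar\sigma),\bar\sigma\big)\le2dJ\,\mathrm{Var}\,\bar\sigma\le I_d.$$

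This contradicts (3).

*Identification of the limit.* For $h\ne0$ the ferromagnet on $\mathbb Z^d$ has a unique Gibbs state [22, chapter 3], which is ergodic. Thus $h=0$. In zero field, every translation invariant Gibbs state is a convex combination of $\nu^+$ and $\nu^-$ [23, 24]. These two states are ergodic, so they must differ and both have positive weight. Hence $m_*>0$. Finally, $(1-2p)m_*=a>0$ gives $p<1/2$. ∎

### 3.4 *Proof of theorem 2.3*

Fix a limit point in theorem 2.2, and with it the constants $p$, $m_*$ and $a=sm=(1-2p)m_*$. Each torus will act as a spin whose mean $1-2p$ is imposed by the flow. We first show that optimization remains hard under this constraint.

For a loopless multigraph $\Gamma$ on $[N]$ with edge signs $A_e=\pm1$, define

$$\mathcal Q(S)=\sum_{e=(xy)}A_eS_xS_y,\qquad\mathrm{val}(\Gamma)=\max\mathbb E\,\mathcal Q(S).$$

The maximum is over all laws on $\{\pm1\}^N$ with $\mathbb ES_x=1-2p$ for every $x$.

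**Lemma 3.1.** *There are constants $\Delta$ and $\gamma_0>0$ such that approximating $\mathrm{val}(\Gamma)$ within $\gamma_0N$ is NP-hard for maximum degree at most $\Delta$.*

*Proof.* For a cubic graph $([N_0],E_0)$, let

$$\mathrm{OPT}=\max_{z\in\{\pm1\}^{N_0}}\Big(-\sum_{(xy)\in E_0}z_xz_y\Big)\in[0,3N_0/2].$$

By the inapproximability of MAX-CUT on cubic graphs [25], it is NP-hard to approximate OPT within some constant times $N_0$.

Let $X$ be a multigraph of bounded degree on $[N_0]$ in which at least $2\min(|V|,N_0-|V|)$ edges leave every set $V$. An explicit expander with repeated edges will do [26]. Give each vertex two variables $\xi_x^\pm\in\{0,1\}$, and put $z_x=\xi_x^+-\xi_x^-$ and $\omega_x=\xi_x^++\xi_x^-$. Define

$$\Phi=-\sum_{(xy)\in E_0}z_xz_y-\sum_{(xy)\in X}(\omega_x-\omega_y)^2-4\sum_x\deg_X(x)\,\xi_x^+\xi_x^-.$$

We claim that $\Phi\le(\mathrm{OPT}/N_0)\sum_x\omega_x$. Changing a pair $(\xi^+_x,\xi^-_x)=(1,1)$ into $(0,0)$ does not decrease the left side or increase the right side. We may therefore assume that $\omega$ is the indicator of a set $V$.

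The first term of $\Phi$ is at most $3|V|/2$. By multilinearity it is also at most OPT. If $|V|\le N_0/2$, then $\Phi\le3|V|/2-2|V|\le0$. Otherwise

$$\Phi\le\mathrm{OPT}-2(N_0-|V|)\le\mathrm{OPT}\,|V|/N_0.$$

This proves the claim.

If all variables have mean $p$, it follows that $\mathbb E\Phi\le2p\,\mathrm{OPT}$. Equality is attained by taking all variables zero with probability $1-2p$, and encoding an optimal $z$ or its opposite with probability $p$ each.

Now substitute $\xi=(1-S)/2$. Then $4\Phi$ is the form $\mathcal Q$ of a signed multigraph of bounded degree on $N=2N_0$ vertices, plus an affine function whose expectation is known. Thus $\mathrm{val}(\Gamma)$ equals $8p\,\mathrm{OPT}$ plus a known term. ∎

In the rest of this section, implied constants depend only on $a$, $p$, $m_*$ and $\Delta$. Choose a small rational $\hat c\in(0,\epsilon']$ with $m+\hat c<1$, and set

$$c=s\hat c,\qquad R=\lceil c^{-4}\rceil,\qquad v=1-a^2.$$

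*The blocks.* Let $\pi$ be the following joint law of a label $S$ and $\Delta R$ spins. The label equals $-1$ with probability $p$, and $1$ otherwise. Given the label, the spins are independent with mean $m_*S$.

Since $m_*<1$, the law $\pi$ has full support. The states $\nu^\pm$ are extremal, so distant spins are asymptotically independent under each of them. We can therefore fix $L$ and $\Delta R$ sites of the torus, called *terminals*, whose joint law under $\nu_L$ is pointwise at most twice the spin marginal of $\pi$.

*The instance.* Take one copy of this torus for each vertex of $\Gamma$. For each edge $e=(xy)$, add $R$ paths $i-u-u'-j$, called *connectors*. Here $i$ is a terminal of torus $x$, $j$ is a terminal of torus $y$, and $u,u'$ are new vertices. Each terminal is used at most once, so the degree is at most $2d+1$.

Set $\hat m=m$ on the tori and $\hat m=0$ on the new vertices. Set $\hat C=0$ on torus edges, and

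$$\hat C_{iu}=\hat C_{u'j}=\hat c,\qquad\hat C_{uu'}=A_e\hat c.$$

These are the moments of independent Markov chains along the connectors, with all other spins independent. The instance thus belongs to the class in the theorem, and its size is linear in $N$.

We now study $\mathbb P=\mathbb P_{\theta(t)}$. Each connector creates a coupling of known size, and also records the correlation between its ends.

**Lemma 3.2.** *For every connector,*

$$J_{uu'}=A_ec-\frac{c^2}{v^2}\,C_{ij}+O(c^3).\tag{12}$$

*Summing over $\sigma_u$ and $\sigma_{u'}$ produces fields on $i$ and $j$, and a coupling between them equal to $A_ec^3/v^2+O(c^4)$.*

*Proof.* Let $\tilde\sigma_i=(\sigma_i-a)/\sqrt v$, and likewise for $j$. Given all other spins, the law of $(\sigma_u,\sigma_{u'})$ is proportional to $e^{\vartheta\cdot f}$, where

$$f=(\sigma_u,\ \sigma_{u'},\ \tilde\sigma_i\sigma_u,\ \tilde\sigma_j\sigma_{u'},\ \sigma_u\sigma_{u'}),\qquad\vartheta_5=J_{uu'}.$$

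Let $z_\vartheta(\sigma_i,\sigma_j)$ be the uniform average of $e^{\vartheta\cdot f}$ over $\sigma_u,\sigma_{u'}$. With $y=\vartheta_1+\vartheta_3\tilde\sigma_i$ and $y'=\vartheta_2+\vartheta_4\tilde\sigma_j$,

$$z_\vartheta=\cosh y\,\cosh y'\,\cosh\vartheta_5\,\big(1+\tanh y\,\tanh y'\,\tanh\vartheta_5\big).$$

Therefore

$$\log z_\vartheta=\tfrac12\big(y^2+y'^2+\vartheta_5^2\big)+yy'\vartheta_5+O(|\vartheta|^4).\tag{13}$$

Average this over the law of $(\sigma_i,\sigma_j)$ under $\mathbb P$, held fixed as $\vartheta$ varies. We get a convex function

$$\psi(\vartheta)=\tfrac12|\vartheta|^2+\vartheta_5\big(\vartheta_1\vartheta_2+\vartheta_3\vartheta_4C_{ij}/v\big)+O(|\vartheta|^4).$$

The expansion may be differentiated, uniformly in that law. At the true parameters, (2) gives

$$\nabla\psi(\vartheta)=\mathbb Ef=(0,\ 0,\ c/\sqrt v,\ c/\sqrt v,\ A_ec).$$

The Hessian of $\psi$ is at least $1/2$ on a ball of fixed radius $r_0$. By convexity, $|\nabla\psi(\vartheta)|\ge\min(|\vartheta|,r_0)/2$ everywhere. So $|\vartheta|=O(c)$, and then $\vartheta=\mathbb Ef+O(c^2)$.

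The fifth component of the gradient now gives (12). The coefficient of $\sigma_i\sigma_j$ in (13) is $\vartheta_3\vartheta_4\vartheta_5/v+O(c^4)$, which gives the induced coupling. ∎

Define the observable

$$Y=\frac1R\sum_{\text{connectors}}A_e\sigma_i\sigma_j,\qquad|Y|\le\Delta N.$$

**Lemma 3.3.** *We have $\mathbb E_{\mathbb P}Y=m_*^2\,\mathrm{val}(\Gamma)+O(cN)$.*

*Proof.* We write $\mathbb P$ also for the marginal law of the torus spins. Let $\mathbb P_0=\nu_L^{\otimes N}$, and let $U$ be the sum of the induced pair interactions. By lemma 3.2,

$$U=\beta\,\big(Y+O(cN)\big),\qquad\beta=Rc^3/v^2\asymp1/c.$$

Call a law $\mathbb Q$ *admissible* if it has the moments (2) inside each torus. Both $\mathbb P$ and $\mathbb P_0$ are admissible. The function $\log(\mathbb P/\mathbb P_0)-U$ is affine in the spins and in the products along torus edges. It therefore has the same expectation under all admissible laws. For admissible $\mathbb Q$, the inequality $D_{KL}(\mathbb Q\|\mathbb P)\ge0$ becomes

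$$\mathbb E_{\mathbb P}U-D_{KL}(\mathbb P\|\mathbb P_0)\ \ge\ \mathbb E_{\mathbb Q}U-D_{KL}(\mathbb Q\|\mathbb P_0).\tag{14}$$

Taking $\mathbb Q=\mathbb P_0$ shows that $D_{KL}(\mathbb P\|\mathbb P_0)=O(N/c)$.

*Labels.* Extend $\mathbb P$ and $\mathbb P_0$ by drawing a label $S_x$ for each torus, from the conditional law under $\pi$ given its terminals. This does not change their divergence. Let $M_x$ be the average of the terminals of torus $x$, and put

$$\mathcal E=|Y-m_*^2\mathcal Q(S)|+\sum_x|M_x-m_*S_x|.$$

Under $\pi^{\otimes N}$ and given the labels, $\mathcal E$ is a function of $\Delta RN$ independent spins. Its mean is $O(N/\sqrt R)$, and flipping one spin changes it by at most $4/R$. The bounded differences inequality gives $\log\mathbb E\,e^{\sqrt R\,\mathcal E}=O(N)$.

The same bound holds under $\mathbb P_0$, because the law of its terminals and labels has density at most $2^N$ with respect to $\pi^{\otimes N}$. By the Gibbs variational principle, every joint law $\mathbb Q$ of spins and labels then satisfies

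$$\mathbb E_{\mathbb Q}\,\mathcal E\le c^2\big(D_{KL}(\mathbb Q\|\mathbb P_0)+O(N)\big).\tag{15}$$

We will also adjust the means of the labels. Shifting $\mathbb ES_x$ by $\delta_x$ can be done by flipping $S_x$ on an event of probability $|\delta_x|/2$. Doing this for all $x$ changes $\mathbb E\mathcal Q$ by at most $\Delta\sum_x|\delta_x|$.

*Upper bound.* By (15), $\mathbb E_{\mathbb P}\mathcal E=O(cN)$. Since $\mathbb E_{\mathbb P}M_x=a=(1-2p)m_*$,

$$\sum_x|\mathbb E_{\mathbb P}S_x-(1-2p)|=O(cN).$$

Adjusting the means gives $\mathbb E_{\mathbb P}\mathcal Q\le\mathrm{val}(\Gamma)+O(cN)$. Hence $\mathbb E_{\mathbb P}Y\le m_*^2\,\mathrm{val}(\Gamma)+O(cN)$.

*Lower bound.* Under $\mathbb P_0$ the labels are independent and identically distributed. By (15) and $\mathbb E_{\mathbb P_0}M_x=a$, each equals $-1$ with a probability $p'=p+O(c^2)$.

Take an optimal law for $\mathrm{val}(\Gamma)$ and adjust its means to $1-2p'$. Given these labels, draw the tori independently from their conditional laws under $\mathbb P_0$. Call the result $\mathbb Q$. Each torus has law $\nu_L$, so $\mathbb Q$ is admissible.

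The divergence of $\mathbb Q$ from $\mathbb P_0$ equals that of the label laws, and is $O(N)$. By (15),

$$\mathbb E_{\mathbb Q}Y\ge m_*^2\,\mathrm{val}(\Gamma)-O(c^2N).$$

Forgetting the labels can only decrease the divergence. Dividing (14) by $\beta$ therefore gives $\mathbb E_{\mathbb P}Y\ge\mathbb E_{\mathbb Q}Y-O(cN)$. ∎

*End of the reduction.* For the ends of a connector, $\mathbb E\sigma_i\sigma_j=a^2+C_{ij}$. Lemmas 3.2 and 3.3 thus give

$$m_*^2\,\mathrm{val}(\Gamma)=\frac1R\sum_{\text{connectors}}A_e\Big(a^2+\frac{v^2}{c^2}\,(A_ec-J_{uu'})\Big)+O(cN).$$

Take $\delta=c^3$. An approximation of $\theta(t)$ within $\delta$ determines $\mathrm{val}(\Gamma)$ within $O(cN)$. For a small enough constant $c$, this is NP-hard by lemma 3.1. The torus, its terminals and sufficiently accurate rational values of the constants do not depend on $\Gamma$, so they can be built into the reduction.

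Likewise, averaging $Y$ over a constant number of independent outputs of a $\delta$-accurate sampler estimates $\mathbb E_{\mathbb P}Y$ within $O(cN)$, with probability at least $2/3$. A polynomial time sampler would then give NP ⊆ BPP, and hence NP = RP. ∎

### 3.5 *Proof of theorem 2.5*

Along this flow $m_i=\hat m_i$, and $C_{ij}=s\hat C_{ij}$ on edges. Let $v_i=1-m_i^2$, and suppose that $\alpha=\|J\|\le v^2/8$ at some time.

By (5), $\operatorname{atanh}m_i$ lies in $[h_i-\alpha,h_i+\alpha]$. Since $|\tanh''|\le1$, the function $\varphi_i(x)=\tanh x-v_ix$ is $2\alpha$-Lipschitz on this interval. For $k\in\partial i$, equation (5) reads

$$C_{ik}=v_iv_kJ_{ik}+v_i\sum_{j\in\partial i\setminus k}J_{ij}C_{jk}+\mathrm{Cov}(\varphi_i(\ell_i),\sigma_k).$$

By (5) and (7),

$$\sum_{k\ne j}|C_{jk}|\le\frac\alpha{1-\alpha},\qquad\sum_k|\mathrm{Cov}(\varphi_i(\ell_i),\sigma_k)|\le\frac{2\alpha^2}{1-\alpha}.$$

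Summing over $k\in\partial i$ and maximizing over $i$, we find

$$v^2\alpha\le\gamma+4\alpha^2\le\gamma+v^2\alpha/2.$$

So $\alpha\le v^2/8$ implies $\alpha\le2\gamma/v^2<v^2/8$. Since $\alpha$ is continuous and starts at zero, the bound holds at all times. ∎

### 3.6 *Proof of proposition 2.6*

At a stationary point of the Bethe free energy, $\theta=-\nabla S^{\mathrm{Bethe}}(\mu^\star)$, where $S^{\mathrm{Bethe}}$ is the Bethe entropy. Differentiating gives $\dot\theta=\mathcal H\dot\mu^\star$. As long as $\mathcal H$ is positive definite, (4) therefore yields $\mu^\star=s\hat\mu$. After flipping the spins with $\hat m_i<0$, the correlation coefficient on the edge $(ij)$ is $w_{ij}(s)\in[0,1)$.

We recall the computation of [15]. Let $F_{ij}$ be the covariance matrix of $(\sigma_i,\sigma_j,\sigma_i\sigma_j)$ under the pair belief, and let $F_i=1-m_i^2$. Then

$$\mathcal H=\sum_{(ij)\in E}F_{ij}^{-1}-\sum_i(|\partial i|-1)F_i^{-1},$$

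where each term acts on its own coordinates. The block indexed by the edges is diagonal and positive. Taking the Schur complement of this block replaces $F_{ij}$ by the covariance matrix of $(\sigma_i,\sigma_j)$. After rescaling by the standard deviations, we obtain the Bethe Hessian

$$H_{ij}=\Big(1+\sum_{k\in\partial i}\frac{w_{ik}^2}{1-w_{ik}^2}\Big)\mathbf 1(i=j)-\frac{w_{ij}}{1-w_{ij}^2}\,\mathbf 1(j\in\partial i).$$

The Ihara–Bass formula ([15], or [1, proposition 3.2.2]) states that

$$\det(I-B(w))=\det H\prod_{(ij)\in E}(1-w_{ij}^2).$$

At $s=0$ we have $H=I$. Thus $H$ stays positive definite while $\rho(B(w))<1$. By the Perron–Frobenius theorem, it is singular when $\rho(B(w))$ first reaches 1.

Finally, if $|\hat m_i|=m$ for all $i$, every weight equals $s(1-s)m^2/(1-s^2m^2)$. The maximum of this expression over $s\in[0,1]$ is $(1-\sqrt{1-m^2})/2$. ∎

## 4 CONCLUSION

The natural gradient flow turns a mismatch in the biases into covariances between neighboring spins. For weakly correlated data at large degree, the model stays at high temperature as long as $b^2s(1-s)<1$. Above this value it can be driven to phase coexistence, and following it is NP-hard. For independent, equally biased spins on regular graphs, the same quantity is the limiting spectral radius of the non-backtracking operator that controls the Bethe natural gradient.

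The threshold is sharp only as $D\to\infty$, and the critical case is not covered. We have also not treated finite learning rates, hidden units, or approximate rules that depart from the exact trajectory. It would be useful to know whether hidden units, which can represent the shared coin directly, allow the flow to avoid the hard phase.
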